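# Pruning, Cycles and Chaos on the Optimal Sets of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The global minimizers of a two-layer ReLU network with weight decay form a polytope, whose points can make different test predictions. We ask where stochastic gradient descent (SGD) goes once it has reached this polytope. When the step size is small and no training input lies on the kink of an optimal neuron, we show that the neuron masses follow an explicit replicator equation. For weak or strong weight decay, under a margin condition, this equation solves a linear program and SGD prunes the network to a minimal one. In general there is no selection rule. We prove that every smooth vector field is approximated, up to a constant change of speed, by the motion of the test predictions on a nonempty open set of datasets. In particular, plain SGD can cycle or move chaotically among global minima.

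## 1. Introduction

Reaching a global minimum does not end the training of a neural network. With weight decay the residuals do not vanish, so SGD remains noisy and can carry the network from one minimizer to another.

Let $Z\in\mathbb R^{n\times d}$ have rows $z_i$, let $y\in\mathbb R^n$, and let $\lambda>0$. We consider the network and objective
$$f_\theta(z)=\sum_{h=1}^m a_h(z^\top w_h)_+,\qquad F(\theta)=\tfrac12\|f_\theta(Z)-y\|^2+\tfrac\lambda2\|\theta\|^2.\tag{1}$$
At step $s$, SGD draws $i$ uniformly from $[n]$ and sets
$$\theta^{s+1}=\theta^s-\eta\Big(n\big(f_{\theta^s}(z_i)-y_i\big)\nabla_\theta f_{\theta^s}(z_i)+\lambda\theta^s\Big).\tag{2}$$

Mishkin and Pilanci (2023) showed that the minimizers of (1) form a polytope, up to permuting and splitting units. Its vertices are the *minimal* networks, and they gave a pruning algorithm that reaches one. They also found optimal networks for the same data whose test accuracies differ by over twenty points, and inferred that implicit regularization must matter.

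What, then, is the implicit regularizer of SGD on this polytope? Does SGD prune? Our answers are as follows.

- We derive the limiting motion of SGD on the polytope. It is a continuous version of the Mishkin–Pilanci pruning step, in a direction set by an explicit cost for each neuron (Theorem 3.1).
- We give two conditions, one for weak and one for strong weight decay, under which this motion converges to a specified minimal network (Theorem 3.3).
- Our main result is that the motion can approximate **any smooth dynamical system**, and can do so on an **open set of datasets** (Theorem 4.1). Hence no implicit regularizer exists in general (Corollary 4.2).

Section 2 recalls the optimal polytope. Section 3 describes the drift and its pruning behaviour, and Section 4 gives the main result. Section 5 solves an example. Proofs are in the appendices.

### 1.1 Related Work

**Optimal Sets.** The polytope comes from the convex reformulation of Pilanci and Ergen (2020). Kim, Mishkin and Pilanci (2025) study its connectivity and construct datasets with several optimal functions. Wang and Pilanci (2023) exploit the fact that the dual constraints are quadratic in the activation pattern. We use that fact to make our construction stable under perturbation.

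**SGD Near Minimizers.** Without weight decay, label noise moves SGD down the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021). Li, Wang and Arora (2022), building on Katzenberger (1991), give the small-step limit for general noise. Our Lemma A.1 is a special case of their limit, and we include a short proof. Pashakhanloo and Koulakov (2023) and Arditi et al. (2026) study motion among the factorizations of a linear map. Chen et al. (2023) and Liang et al. (2026) show ways in which noise simplifies a network.

**Non-Convergent Dynamics.** Chaudhari and Soatto (2018) argued that SGD can circulate. The closest earlier result is an example of Damian et al. (2021), made rigorous by Li et al. (2022), in which a specially designed loss and noise rotate the iterates around a circle of minimizers. Abbe and Sandon (2020) emulate learning algorithms with SGD by designing the architecture. In our result the form of the network, the loss and the algorithm are standard, and we design the data. Analogous universality theorems are known for competing species (Smale, 1976) and for learning in games (Andrade et al., 2021).

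### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean and operator norms. Standard basis vectors are $e_i$, the imaginary unit is $\mathrm i$, and $R^*$ is the conjugate transpose of $R$. A *unit* is one of the $m$ pairs $(w_h,a_h)$.

## 2. The Optimal Polytope

Call $r\in\mathbb R^n$ a *certificate* if $|r^\top(Zu)_+|\le\lambda\|u\|$ for all $u$. With $\hat y=y-r$, expanding the square gives
$$F(\theta)=\text{const}+\tfrac12\|f_\theta(Z)-\hat y\|^2+\sum_hV(w_h,a_h),\tag{3}$$
where
$$V(w,a)=\tfrac\lambda2(\|w\|^2+a^2)-a\,r^\top(Zw)_+\ge0.$$
The nonzero roots of $V$ are the points $\rho(u,\xi)$ with $\rho>0$, $\|u\|=1$, $\xi=\pm1$ and $\xi r^\top(Zu)_+=\lambda$. If some network makes all nonconstant terms of (3) vanish, the optimal networks are exactly those that do.

For sufficiently wide networks, the optimal residual $r$ is such a certificate, and only finitely many pairs $(u_j,\xi_j)$ occur in optimal networks (Pilanci and Ergen, 2020; Mishkin and Pilanci, 2023). We call these pairs *neurons*. The *mass* $\alpha_j$ of neuron $j$ is the sum of $\rho^2$ over its units. The optimal polytope is
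$$\mathcal P=\Big\{\alpha\ge0:\sum_j\alpha_jq_j=\hat y\Big\},\qquad q_j=\xi_j(Zu_j)_+ .$$
It is bounded because $r^\top q_j=\lambda$. Its vertices are the minimal networks, meaning those whose set of neurons is minimal under inclusion.

**Assumption 2.1.** $z_i^\top u_j\ne0$ for every training input $i$ and neuron $j$.

We make this assumption throughout Section 3, and verify it for the datasets of Sections 4 and 5.

An optimal network is *interior* if all its masses and units are nonzero. Zero units never move under (2), so other optimal networks are covered by deleting these units and passing to a face of $\mathcal P$.

## 3. The Drift of SGD

### 3.1 Describing the Drift

Let $D_j=\operatorname{diag}(\mathbb 1(Zu_j>0))$ and define
$$A_j=2q_jq_j^\top,\qquad B_j=D_jZ(I-u_ju_j^\top)Z^\top D_j,\qquad K_j=A_j+B_j .$$
Write $A=\sum_j\alpha_jA_j$, and define $B$ and $K$ in the same way. Then $K$ is the tangent kernel of the network. Its part $A$ comes from rescaling neurons, and its part $B$ from rotating them.

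The sampling noise is described by
$$C=n\operatorname{diag}(r_1^2,\dots,r_n^2)-rr^\top\succeq0 .$$
For $\omega\neq0$, put
$$K_\omega=\frac{A}{\mathrm i\omega}+\frac{B}{\lambda+\mathrm i\omega},\qquad R_\omega=(I+K_\omega)^{-1}.$$
Let $\mathbb E_\omega$ denote the average against the Cauchy density $\lambda/(\pi(\lambda^2+\omega^2))$. The *cost* of neuron $j$ is
$$c_j(\alpha)=\operatorname{tr}(K_jC)-\mathbb E_\omega\operatorname{tr}(B_jR_\omega CR_\omega^*).\tag{4}$$
Consider the replicator equation
$$\dot\alpha_j=-\tfrac12\alpha_j\big(c_j(\alpha)-\mu^\top q_j\big),\tag{5}$$
where $\mu$ minimizes $\sum_j\alpha_j(c_j-\mu^\top q_j)^2$. This choice of $\mu$ keeps $\sum_j\alpha_jq_j$ constant.

**Theorem 3.1.** *Let $\theta^0$ be an interior optimal network. The solution of (5) starting at its masses exists and is positive for all $t\ge0$. Obtain $\theta(t)$ from $\theta^0$ by multiplying each unit of neuron $j$ by $(\alpha_j(t)/\alpha_j(0))^{1/2}$. Then, for every $t_1<\infty$,*
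$$\sup_{t\le t_1}\big\|\theta^{\lfloor t/\eta^2\rfloor}-\theta(t)\big\|\to0\quad\text{in probability as }\eta\to0 .$$
*If $\theta^0$ is only sufficiently close to an interior optimal network, the same holds on $[t_0,t_1]$ for every $t_0>0$, with $\theta(0)$ the limit of gradient flow from $\theta^0$.*

Averaging over a batch of independent samples divides $C$ by the batch size, which only changes the speed.

The pruning algorithm of Mishkin and Pilanci picks any $\beta\ne0$ with $\sum_j\beta_j\alpha_jq_j=0$ and multiplies $\alpha_j$ by $1-t\beta_j$. Theorem 3.1 says that SGD takes infinitesimal steps of this kind, with $\beta_j\propto c_j-\mu^\top q_j$. Whether it ever removes a neuron depends on how the costs vary with $\alpha$.

### 3.2 Minimal Networks and Pruning

The first term of (4) is the gradient of the linear function $\operatorname{tr}(KC)$. On average, the drift minimizes this function up to an error controlled by $\lambda$.

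**Proposition 3.2.** *Every positive solution of (5) satisfies*
$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{tr}\big(K(\alpha(t'))C\big)\,dt'\le\min_{\alpha\in\mathcal P}\operatorname{tr}\big(K(\alpha)C\big)+\lambda\operatorname{tr}C .$$

For convergence we use a margin. Say that a vector $\ell$ has *margin* $\Delta>0$ at $\alpha^*\in\mathcal P$ if
$$\ell^\top(\alpha-\alpha^*)\ge\Delta\|\alpha-\alpha^*\|_1\quad\text{for all }\alpha\in\mathcal P.$$
A margin exists exactly when $\alpha^*$ is the unique minimizer of $\ell^\top\alpha$, and then $\alpha^*$ is a vertex.

Let $\Lambda=\|C\|\max_j\operatorname{tr}B_j$. Let $\kappa_{\min}$ and $\kappa_{\max}$ be the extreme eigenvalues, over $\alpha\in\mathcal P$, of $K(\alpha)$ restricted to the range of $\sum_jK_j$.

**Theorem 3.3.** *Every positive solution of (5) converges to the minimal network $\alpha^*$ in each of the following cases.*

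1. *(Weak decay.) The vector $\ell_j=\operatorname{tr}(K_jC)$ has margin $\Delta$ at $\alpha^*$, and $2\lambda\Lambda<\kappa_{\min}\Delta$.*
2. *(Strong decay.) The vector $\ell_j=\operatorname{tr}(A_jC)$ has margin $\Delta$ at $\alpha^*$, and $9\kappa_{\max}\Lambda^2<\lambda\Delta^2$.*

To interpret the conditions, vary $\lambda$ and $y$ with $\hat y$ and $r/\lambda$ fixed. This leaves $\mathcal P$, the kernels and $\Lambda/\Delta$ unchanged. If both linear programs have unique solutions and $\kappa_{\min}>0$, then SGD prunes for all small and all large $\lambda$. The two limits can be different networks, as Section 5 shows.

## 4. Arbitrary Dynamics

Outside these two cases, the second term of (4) can produce any behaviour.

**Theorem 4.1.** *Fix $\lambda,\gamma>0$, integers $k,p\ge1$, a closed box $\mathcal X\subset(0,1)^k$ and a smooth vector field $\Phi:\mathcal X\to\mathbb R^k$. There are dimensions $n,d$, test inputs $\tilde z_1,\dots,\tilde z_k$, a constant $\tau>0$ and a nonempty open set of datasets $(Z,y)\in\mathbb R^{n\times d}\times\mathbb R^n$ on which the following hold.*

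1. *Assumption 2.1 is satisfied, and the number of neurons is a constant $m_0$.*
2. *The test predictions $x=(f_\theta(\tilde z_l))_{l\in[k]}$ are affine coordinates on $\mathcal P$. Every $x\in\mathcal X$ corresponds to a point with all masses positive.*
3. *In these coordinates, (5) reads*
$$\dot x=\tau\tilde\Phi(x),\qquad\|\tilde\Phi-\Phi\|_{C^p(\mathcal X)}<\gamma .$$

The open set does not depend on the step size. It has positive probability under any distribution of datasets with an everywhere positive density.

**Corollary 4.2.** *For every $\lambda>0$, each of the following occurs on a nonempty open set of datasets.*

1. *Equation (5) has an attracting periodic orbit. At every sufficiently large width, there is an open set of initializations from which the limiting test predictions of SGD approach this orbit and do not converge. No function of the weights decreases strictly along all nonconstant limiting trajectories.*
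2. *Equation (5) has a suspended horseshoe. In particular, it has infinitely many periodic orbits and positive topological entropy.*

The construction has three parts. First, a group of core inputs makes every vertex of a cube an optimal neuron. These inputs constrain only the first and second moments of the masses, and this remains true when the data are perturbed. Second, inputs that are fitted exactly cut the polytope down to $k$ dimensions.

Third, we add *channels*. In each channel, sampling noise shakes one neuron, which perturbs the output at a probe input. The resulting residual lowers the costs of three other neurons through the second term of (4). One channel produces a force $v/(1+b^\top x)$, with $v$ and $b$ chosen independently. Sums of these forces are dense among vector fields.

## 5. An Example

We use the two inputs of Kim et al. (2025, Example 1), rescaled to unit vectors with $z_1^\top z_2=-\frac12$. Let $y_1=y_2=1+\lambda$. Then $r=(\lambda,\lambda)$, the neurons are positive with directions $z_1$, $z_2$ and $z_1+z_2$, and
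$$\mathcal P=\{(x,x,2-2x):0\le x\le1\}.$$

The range of $C$ is spanned by $(1,-1)$. On this vector $A$ acts as $2x$ and $B$ acts as $3(1-x)$. The identity $\int\omega^2|b_0+\mathrm ib_1\omega-\omega^2|^{-2}d\omega=\pi/b_1$, valid for $b_0,b_1>0$, gives
$$c_1=c_2=2\lambda^2,\qquad c_3=3\lambda^2\Big(1-\frac{\lambda}{3+\lambda-x}\Big).$$
Equation (5) becomes
$$\dot x=\frac{\lambda^2}{2}\,x(1-x)\,\frac{3-2\lambda-x}{3+\lambda-x}.$$

| Weight decay | Limit of $x$ | Selected network |
|---|---|---|
| $\lambda\le1$ | $1$ | two neurons, minimal |
| $1<\lambda<3/2$ | $3-2\lambda$ | three neurons, not minimal |
| $\lambda\ge3/2$ | $0$ | one neuron, minimal |

The polytope is the same for all $\lambda$, and each of its points is selected for some $\lambda$.

## 6. Conclusion

On the optimal polytope, small-step SGD follows a replicator equation with explicit costs. It prunes when those costs are nearly constant and single out a vertex. Otherwise it can approximate any smooth dynamics, so a description of its implicit bias by a regularizer requires assumptions on the data.

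Our construction is large and badly scaled, and we do not claim that its behaviour is typical. Our long-time statements take $\eta\to0$ before $t\to\infty$. It remains open to find the drift when training inputs lie on kinks, and to decide whether cycles occur in low input dimension.

## A. The Drift of SGD: Proofs

### A.1 Describing the Drift

Fix an assignment $h\mapsto j(h)$ of units to neurons. Let $\mathcal M$ be the set of networks with units $\rho_h(u_{j(h)},\xi_{j(h)})$, where $\rho_h>0$ and $\sum_h\rho_h^2q_{j(h)}=\hat y$. In the coordinates $\rho_h^2$ this is a relatively open polyhedron, so $\mathcal M$ is a smooth manifold.

By Assumption 2.1, activation patterns are constant near $\mathcal M$, and $F$ is a polynomial there. Since $u_j$ locally maximizes $\xi_jr^\top D_jZu$ on the sphere, we have $\xi_jZ^\top D_jr=\lambda u_j$. Thus $V(w,a)=\frac\lambda2\|w-a\xi_ju_j\|^2$ near a unit of neuron $j$.

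Let $J$ be the Jacobian of $f_\theta(Z)$. By (3), the Hessian of $F$ on $\mathcal M$ is
$$H=J^\top J+V'',$$
where $V''$ is constant and block diagonal. Each unit has the following orthogonal directions.

| Direction | Eigenvalue of $V''$ | Image under $J$ |
|---|---|---|
| $(u_j,\xi_j)/\sqrt2$ | $0$ | $\sqrt2\rho_hq_j$ |
| $(v,0)$ with $v\perp u_j$ | $\lambda$ | $\xi_j\rho_hD_jZv$ |
| $(u_j,-\xi_j)/\sqrt2$ | $2\lambda$ | $0$ |

It follows that $\ker H=\ker V''\cap\ker J$ is the tangent space of $\mathcal M$, and that
$$JJ^\top=K,\qquad J(\mathrm i\omega+V'')^{-1}J^\top=K_\omega .$$
The Hermitian part of $K_\omega$ is positive semidefinite, so $\|(I+K_\omega)v\|^2\ge\|v\|^2+\|K_\omega v\|^2$. Hence
$$\|R_\omega\|\le1,\qquad\|I-R_\omega\|\le\min(1,\|K\|/|\omega|).\tag{6}$$

Let $S$ be the unique symmetric matrix supported on the normal space with
$$HS+SH=J^\top CJ.\tag{7}$$
It varies smoothly, because $H$ has constant rank.

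**Lemma A.1.** *Let $\theta:[0,t_1]\to\mathcal M$ satisfy*
$$\langle\dot\theta,v\rangle=-\tfrac12\operatorname{tr}(S\,\partial_vH)\quad\text{for all tangent vectors }v.\tag{8}$$
*If $\eta\to0$ and $\theta^0\to\theta(0)$, then $\sup_{t\le t_1}\|\theta^{\lfloor t/\eta^2\rfloor}-\theta(t)\|\to0$ in probability.*

*Proof.* In a small compact tubular neighbourhood of the solution, write $\theta=\bar\theta+e$ with $\bar\theta\in\mathcal M$ and $e$ normal. Stop SGD when it leaves this neighbourhood. All estimates concern steps taken before then.

A step of SGD is $-\eta\nabla F+\eta\zeta$, where $\zeta$ is $J(\theta)^\top$ times a bounded vector. It has conditional mean zero and covariance $(J^\top CJ)(\bar\theta)+O(\|e\|)$.

*Normal motion.* Put $U=F-\min F$, so that $U\asymp\|e\|^2\asymp\|\nabla F\|^2$. For some $\kappa>0$, the increment of $U$ has conditional mean at most $-\kappa\eta U+O(\eta^2)$. Its size is $O(\eta\sqrt U+\eta^2)$. Therefore
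$$\mathbb E[U_{s+1}^2\mid\theta^s]\le(1-2\kappa\eta)U_s^2+O(\eta^2U_s+\eta^4)\le(1-\kappa\eta)U_s^2+O(\eta^3).$$
Iterating gives
$$\mathbb E\big[\|e_s\|^4;\text{ not stopped}\big]=O\big(\eta^2+U_0^2\exp(-\kappa\eta s)\big).\tag{9}$$
The maximal inequality for supermartingales gives $\Pr(\max_{s\le t_1/\eta^2}U_s>b)=O((U_0^2+\eta)/b^2)$. So $\max_s\|e_s\|\to0$ in probability.

*Tangential motion.* Let $\varphi$ be smooth on $\mathcal M$, with tangential gradient $v$. Let $P$ be the normal block of $\partial_vH$, and let $W$ solve $HW+WH=P$ on the normal space. Define
$$\psi(\theta)=\varphi(\bar\theta)-\tfrac12e^\top W(\bar\theta)e .$$

The gradient of $\theta\mapsto\varphi(\bar\theta)$ equals $v+O(\|e\|)$. It is exactly tangent at $\bar\theta$, since this function is constant on normal fibres. Also
$$\nabla F=He+\tfrac12\nabla^3F[e,e]+O(\|e\|^3),$$
and $He$ is normal. Hence
$$\langle\nabla\psi,\nabla F\rangle=\tfrac12e^\top Pe-e^\top WHe+O(\|e\|^3)=O(\|e\|^3).$$

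On $\mathcal M$, the normal block of $\nabla^2\psi$ is $-W$. By (7), $\operatorname{tr}(\nabla^2\psi\,J^\top CJ)=-\operatorname{tr}(PS)$. The increment of $\psi$ therefore has conditional mean
$$-\tfrac{\eta^2}2\operatorname{tr}(S\,\partial_vH)+O(\eta\|e\|^3+\eta^2\|e\|+\eta^3).$$
Its martingale part is $O(\eta\|e\|+\eta^2)$, because $J(\bar\theta)v=0$.

Sum over $t_1/\eta^2$ steps and use (9). The remainders have total expected absolute value $O(\sqrt\eta+U_0^{3/2})$, and the martingale has variance $O(\eta)$. Taking $\varphi$ to be each coordinate shows that $\bar\theta^s$ follows the Euler scheme for (8) with step $\eta^2$, up to an error that vanishes uniformly in probability. Grönwall's inequality gives the claim up to the stopping time. It follows that the probability of stopping tends to zero. ∎

**Proof of Theorem 3.1.** Let $\Pi_h$ project onto the coordinates of unit $h$, and write $j=j(h)$. The solution of (7) is
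$$S=\frac1{2\pi}\int(\mathrm i\omega+H)^{-1}J^\top CJ(-\mathrm i\omega+H)^{-1}d\omega .$$
Moreover $(\mathrm i\omega+H)^{-1}J^\top=(\mathrm i\omega+V'')^{-1}J^\top R_\omega$. The table then gives
$$2\operatorname{tr}(\Pi_hV''S)=\rho_h^2\,\mathbb E_\omega\operatorname{tr}(B_jR_\omega CR_\omega^*).\tag{10}$$
Taking the trace of (7) against $\Pi_h$ yields
$$2\operatorname{tr}(J\Pi_hSJ^\top)=\rho_h^2\operatorname{tr}(K_jC)-2\operatorname{tr}(\Pi_hV''S)=\rho_h^2c_j .\tag{11}$$

A tangent vector $v$ changes $\rho_h$ at rates $\rho_h'$ with $\sum_h\rho_h\rho_h'q_{j(h)}=0$. Block $h$ of $J$ is proportional to $\rho_h$, so (11) gives $\operatorname{tr}(S\,\partial_vH)=\sum_h\rho_h\rho_h'c_{j(h)}$. Since $\langle\dot\theta,v\rangle=2\sum_h\dot\rho_h\rho_h'$, equation (8) becomes
$$\dot\rho_h=-\tfrac14\rho_h\big(c_{j(h)}-\mu^\top q_{j(h)}\big).$$
This is (5), with all units of a neuron rescaled together.

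For global existence we use the standard entropy function for replicator equations (Hofbauer and Sigmund, 1998). Given $\alpha^*\in\mathcal P$, let $\mathcal D(\alpha)=\sum_j(\alpha_j-\alpha_j^*\log\alpha_j)$. This is bounded below on $\mathcal P$, and
$$\tfrac{d}{dt}\mathcal D=-\tfrac12(\alpha-\alpha^*)^\top c(\alpha).\tag{12}$$
The costs are bounded by (6). Taking $\alpha^*=\alpha(0)$ shows that no mass reaches zero in finite time. Lemma A.1 now proves the first claim.

Finally, let $\theta^0$ be close to a point of $\mathcal M$. Because $\|\nabla F\|^2\asymp U$, gradient flow from $\theta^0$ stays nearby and converges to a point $\theta(0)\in\mathcal M$. For each fixed $t$, Grönwall's inequality shows that SGD tracks this flow for $t/\eta$ steps. Let $t\to\infty$ slowly enough as $\eta\to0$, and apply Lemma A.1 from that step. ∎

### A.2 Minimal Networks and Pruning

**Proof of Proposition 3.2.** Write $c_j=\ell_j-b_j$, where $\ell_j=\operatorname{tr}(K_jC)$ and $b_j\ge0$. The matrix $S$ vanishes on the directions in the last row of the table. By (10) and (7),
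$$\alpha^\top b=2\operatorname{tr}(V''S)\le2\lambda\operatorname{tr}S=\lambda\operatorname{tr}(JH^+J^\top C)\le\lambda\operatorname{tr}C,$$
where the last step uses $H\succeq J^\top J$.

Let $\alpha^*$ minimize $\ell^\top\alpha$. Since $b^\top\alpha^*\ge0$, (12) gives
$$\ell^\top(\alpha-\alpha^*)\le\lambda\operatorname{tr}C-2\tfrac{d}{dt}\mathcal D .$$
Integrate and use the lower bound on $\mathcal D$. ∎

**Proof of Theorem 3.3.** It suffices to show $\sup_\alpha\|c(\alpha)-\ell\|_\infty<\Delta$. Indeed, (12) then gives $\int_0^\infty\|\alpha-\alpha^*\|_1dt<\infty$. The choice of $\mu$ gives $\sum_j\dot\alpha_j^2/\alpha_j\le\frac14\sum_j\alpha_jc_j^2$, so $\dot\alpha$ is bounded. Together these imply $\alpha(t)\to\alpha^*$.

*Weak decay.* The range of $\sum_jK_j$ and its orthogonal complement are invariant under $R_\omega$, and every $B_j$ is supported on this range. For a complex unit vector $v$ in it, the three terms of
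$$v^*(I+K_\omega)v=1+\frac{v^*Av}{\mathrm i\omega}+\frac{v^*Bv}{\lambda+\mathrm i\omega}$$
lie in one closed quadrant. Their sum has modulus at least $(1+\kappa_{\min}/|\lambda+\mathrm i\omega|)/\sqrt2$. Therefore
$$|c_j-\ell_j|\le\frac{2\lambda\Lambda}{\pi}\int\frac{d\omega}{(|\omega|+\kappa_{\min})^2}=\frac{4\lambda\Lambda}{\pi\kappa_{\min}}<\Delta .$$

*Strong decay.* Now $c_j-\ell_j=\mathbb E_\omega\operatorname{tr}(B_j(C-R_\omega CR_\omega^*))$. By (6),
$$|c_j-\ell_j|\le2\Lambda\,\mathbb E_\omega\sqrt{\kappa_{\max}/|\omega|}=2\Lambda\sqrt{2\kappa_{\max}/\lambda}<\Delta .\qquad∎$$

## B. Arbitrary Dynamics: Proofs

We prove Theorem 4.1 for one dataset in B.1–B.3, and pass to an open set in B.4.

### B.1 Approximating the Vector Field

Consider the functions $1/(1+b^\top x)$ with $\|b\|_1\le1/50$. Their closed linear span in $C^p(\mathcal X)$ contains all their derivatives in $b$ at $b=0$. It therefore contains all polynomials and is the whole space. Hence $\Phi$ is within $\gamma/3$ of a positive multiple of some field
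$$\Psi(x)=\operatorname{diag}\big(x_l(1-x_l)\big)\sum_{\nu=1}^L\frac{v_\nu}{1+b_\nu^\top x},\qquad\|b_\nu\|_1,\|v_\nu\|_1\le\tfrac1{50},\tag{13}$$
with $L\geq1$. It suffices to approximate $\Psi$ by a positive multiple of the drift.

### B.2 The Dataset

The construction has positive parameters $M,\delta,\vartheta,\varepsilon,\sigma$, which are chosen in B.3.

**Neurons.** Let $N=2k+4L$ and $d=N+1$, with coordinates numbered $0,\dots,N$. For each $T\subseteq[N]$, take a positive neuron with direction
$$u_T=(1,\,2\cdot\mathbb 1_T-\mathbb 1)/\sqrt d .$$
Every affine function of $\mathbb 1_T$ equals $z^\top u_T$ for a unique $z\in\mathbb R^d$.

We call $T=\emptyset$ the *hub*, and $\mathcal R=\{T:|T|\ge N-2\}$ the *reservoir*. The $N$ singletons are divided into $2k$ *state* neurons $l^+,l^-$ and, for each channel $\nu\in[L]$, three *signal* neurons and one *pump* $\{g_\nu\}$.

A *quadratic* means a polynomial of degree at most two in $\mathbb 1_T$. The values of a quadratic on $\mathcal R$ can be prescribed freely and determine it. To see this, expand it in the indicators of $[N]\setminus T$, which gives a triangular system. Consequently there is a linear map $\alpha\mapsto\beta(\alpha)\in\mathbb R^{\mathcal R}$ such that
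$$\sum_T\alpha_TQ(T)=\sum_{T\in\mathcal R}\beta_T(\alpha)Q(T)\quad\text{for every quadratic }Q.\tag{14}$$
This map is the identity on vectors supported in $\mathcal R$.

**Core inputs.** We list these with their intended residuals.

| Input | Residual |
|---|---|
| $e_0$, and $\pm e_g$ for $g\in[N]$ | $\lambda/\sqrt d$ |
| $e_g+\frac12e_{g'}$ for $1\le g<g'\le N$ | $0$ |
| two more copies of $e_{g_\nu}$ for each $\nu$ | $+\sigma$ and $-\sigma$ |

The activation indicator of each core input is affine in $\mathbb 1_T$. As $z$ ranges over the core, the functions $T\mapsto(z^\top u_T)_+$ span exactly the quadratics. So prescribing the core outputs is equivalent to prescribing $\beta(\alpha)$.

All other inputs will have residual zero. Thus
$$r^\top(Zu)_+=\frac{\lambda}{\sqrt d}\Big((u_0)_++\sum_{g=1}^N|u_g|\Big).\tag{15}$$
On the unit sphere this lies in $[0,\lambda]$, and it equals $\lambda$ exactly at the points $u_T$.

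**Constraint inputs.** We use two kinds of input.

- The *cap* of $T_0$ is defined by $z^\top u_T=1-2|T\triangle T_0|$. It activates only $T_0$.
- The *probe* with nonzero weights $\mathsf w_g\in[-1,3]$ is defined by $z^\top u_T=7+\sum_{g\in T}(\mathsf w_g-7)$. This equals $\mathsf w_g$ at $\{g\}$ and is negative for $|T|\ge2$. So a probe activates only the hub and the singletons of positive weight. Unspecified weights are $-1$.

The *channel probe* $z_\nu$ has weights $1,2,3$ on the signals of channel $\nu$, and weight $1$ on its pump. Define slopes $\ell_{\nu1},\ell_{\nu2},\ell_{\nu3}\in\mathbb R^k$ by the Vandermonde system
$$\sum_{a=1}^3\ell_{\nu a}=\frac{v_\nu+15b_\nu}{\|z_\nu\|^2},\qquad\sum_{a=1}^3a\,\ell_{\nu a}=0,\qquad\sum_{a=1}^3a^2\ell_{\nu a}=15b_\nu.\tag{16}$$
Solving it and using $\|z_\nu\|\ge3$ gives $\|\ell_{\nu a}\|_1\le21/50$.

For large $M$, the constraint inputs are:

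1. the cap of every $T$ that is neither a singleton nor in $\mathcal R$;
2. for each $l$, the probe with weight $1$ on $l^+$ and $l^-$;
3. for each signal $(\nu,a)$, the probe with weight $1$ on that signal, weight $1-(\ell_{\nu a})_l/M$ on each $l^+$, and weight $1$ on each $l^-$;
4. the channel probes.

The test input $\tilde z_l$ is the cap of $l^+$ divided by $M$. No training input is orthogonal to any $u_T$.

**Masses.** Define affine functions $\alpha_T(x)$ as follows.

| Neuron | Mass |
|---|---|
| $l^+$ and $l^-$ | $Mx_l$ and $M(1-x_l)$ |
| signal $(\nu,a)$ | $1+\ell_{\nu a}^\top x$ |
| hub | $\vartheta$ |
| pumps, and capped neurons other than the hub | $1$ |
| reservoir | $M^3$ plus a linear function of $x$ |

The reservoir slopes are chosen so that $\beta(\alpha(x))$ is constant. They are $O(M)$, so for large $M$ all masses are positive on $(0,1)^k$. All training outputs are constant in $x$, by (16) in the case of the channel probes. The test outputs equal $x$.

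The linear map
$$\alpha\longmapsto\big(\beta(\alpha),\ \text{outputs at constraint inputs},\ \text{test outputs}\big)\tag{17}$$
is square and invertible. Indeed, its values determine in turn the capped masses, the masses of the $l^+$, the $l^-$, the signals, the pumps and the reservoir, using one equation per unknown.

**Scaling and labels.** Multiply the channel probes by $\delta$ and all other training inputs by $\varepsilon$. Divide the core residuals by $\varepsilon$, which preserves (15). Set each label equal to the constant output plus the intended residual.

By (3), (15) and (17), the optimal polytope is $\alpha([0,1]^k)$. This proves parts 1 and 2 of the theorem for this dataset, with $m_0=2^N$.

### B.3 Computing the Drift

Multiply (5) by $\nabla\alpha_j/\alpha_j$ and sum over $j$. The multiplier $\mu$ drops out, leaving
$$G\dot x=-\tfrac12\Omega,\qquad G=\sum_j\frac{\nabla\alpha_j\nabla\alpha_j^\top}{\alpha_j},\qquad\Omega=\sum_jc_j\nabla\alpha_j.\tag{18}$$

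In this subsection, $q_j,A_j,B_j,K_j,K_\omega,J$ and $C$ refer to the inputs and residuals *before* scaling, with one unit per neuron. Let $E$ be the diagonal matrix of the scale factors $\delta$ and $\varepsilon$. Scaling sends $K_j$ to $EK_jE$, acts likewise on $A_j$ and $B_j$, and sends $C$ to $E^{-1}CE^{-1}$. So the costs of the scaled dataset are given by (4) with
$$R_\omega=(I+E^2K_\omega)^{-1}.$$
We take five successive limits, all in $C^p(\mathcal X)$.

**Step 1: $\sigma\to\infty$.** Let $\nu$ denote the row of the channel probe $z_\nu$, and $\bar\nu$ the row of one extra copy of $e_{g_\nu}$. We have
$$C/\sigma^2\to n\operatorname{diag}(\bar r_i^2)-\bar r\bar r^\top,$$
where $\bar r$ is $\pm1$ on the extra copies and zero elsewhere.

The difference of the basis vectors of two identical inputs is annihilated by every $A_j$ and $B_j$, and so is fixed by $R_\omega$. Hence $\bar r\bar r^\top$ contributes nothing to (4), and the two copies contribute equally. We obtain $\Omega/(2n\sigma^2)\to\sum_\nu\Omega_\nu$, where
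$$\Omega_\nu=\sum_j\Big((K_j)_{\bar\nu\bar\nu}-\mathbb E_\omega\,\phi^*B_j\phi\Big)\nabla\alpha_j,\qquad\phi=R_\omega e_{\bar\nu}.\tag{19}$$

**Step 2: $\varepsilon\to0$.** We claim that $R_\omega$ and each of its $x$-derivatives are bounded uniformly in $\omega\ne0$, $\varepsilon\in(0,1]$ and $x\in\mathcal X$.

Split $J$ into its channel rows $J_{\rm ch}$ and its other rows $J_{\rm o}$. The Hessian for the scaled data is
$$H=H_0+\varepsilon^2H_1,\qquad H_0=V''+\delta^2J_{\rm ch}^\top J_{\rm ch},\qquad H_1=J_{\rm o}^\top J_{\rm o}.$$
The ranks of $H_0$ and $H_0+H_1$ do not depend on $x$, so their nonzero eigenvalues are bounded below on $\mathcal X$.

Let $\Gamma$ equal $(\mathrm i\omega+H)^{-1}$ on the normal space and zero on the tangent space. Since $H\succeq\varepsilon^2(H_0+H_1)$, the matrix $\varepsilon^2\Gamma$ is bounded. Hence $H_0\Gamma=H\Gamma-\varepsilon^2H_1\Gamma$ is bounded, and so is $J_{\rm ch}\Gamma=J_{\rm ch}H_0^+H_0\Gamma$. Therefore
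$$X=E^2J\Gamma=E^2J(\mathrm i\omega+H)^{-1}$$
is bounded. By the Woodbury identity, so is $R_\omega=I-XJ^\top$.

Let $\Theta_l$ multiply block $j$ by $\partial_l\alpha_j/\alpha_j$. Then
$$Y_l:=R_\omega E^2\partial_lK_\omega=X\Theta_lJ^\top$$
is bounded. Since $K_\omega$ is affine in $x$, we have $\partial_lR_\omega=-Y_lR_\omega$ and $\partial_{l'}Y_l=-Y_{l'}Y_l$. This proves the claim.

At $\varepsilon=0$, the matrix $I+E^2K_\omega$ is block triangular and invertible. By dominated convergence we may therefore set $\varepsilon=0$ in (19). Then $\phi$ agrees with $e_{\bar\nu}$ outside the channel rows, and on those rows
$$\phi_{\rm ch}=-\big(\mathrm i\omega\delta^{-2}I+A_{\rm ch,ch}+\chi B_{\rm ch,ch}\big)^{-1}\big(A_{{\rm ch},\bar\nu}+\chi B_{{\rm ch},\bar\nu}\big),\qquad\chi=\frac{\mathrm i\omega}{\lambda+\mathrm i\omega}.\tag{20}$$

**Step 3: $\vartheta\to0$.** We have $|\chi|\le1$ and $\operatorname{Re}\chi\ge0$, and the pumps alone give $A_{\rm ch,ch}\succeq2I$. So (20) and its $x$-derivatives are bounded uniformly down to $\vartheta=0$, and we may set $\vartheta=0$.

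The hub is the only neuron active on two channel probes, so the matrix inverted in (20) is now diagonal. The only neuron active on both $\bar\nu$ and some channel probe is the pump of channel $\nu$. Thus
$$\phi=e_{\bar\nu}+\phi_\nu e_\nu,\qquad\phi_\nu=-\frac{A_{\nu\bar\nu}+\chi B_{\nu\bar\nu}}{\mathrm i\omega\delta^{-2}+A_{\nu\nu}+\chi B_{\nu\nu}}.$$

Consider a neuron $j$ with $\nabla\alpha_j\neq0$.

- If $j$ is a signal of channel $\nu$, it is inactive on $\bar\nu$. Its coefficient in (19) is $-(B_j)_{\nu\nu}\mathbb E_\omega|\phi_\nu|^2$, and $(q_j)_{\bar\nu}=0$.
- Otherwise $j$ is inactive on $z_\nu$. Its coefficient is $(A_j)_{\bar\nu\bar\nu}=2(q_j)_{\bar\nu}/\sqrt d$, because $(q_j)_{\bar\nu}\in\{0,1/\sqrt d\}$.

The output at $\bar\nu$ is constant, so $\sum_j(q_j)_{\bar\nu}\nabla\alpha_j=0$ and the terms of the second kind cancel. We are left with
$$\Omega_\nu=-\mathbb E_\omega|\phi_\nu|^2\;\nabla B_{\nu\nu}.$$
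By (16),
$$\nabla B_{\nu\nu}=\sum_{a=1}^3(\|z_\nu\|^2-a^2)\ell_{\nu a}=v_\nu,\qquad A_{\nu\nu}=30(1+b_\nu^\top x),\qquad A_{\nu\bar\nu}=2/\sqrt d .$$

**Step 4: $\delta\to0$.** Substitute $\omega=\delta^2\omega'$. Since $\operatorname{Re}\chi\ge0$ and $\operatorname{Im}\chi$ has the sign of $\omega$, the denominator of $\phi_\nu$ has modulus at least $|\mathrm i\omega'+A_{\nu\nu}|$. So $|\phi_\nu|^2$ and its $x$-derivatives are $O(1/(1+\omega'^2))$. For fixed $\omega'$ we have $\chi\to0$. Dominated convergence gives
$$\delta^{-2}\,\mathbb E_\omega|\phi_\nu|^2\to\frac{A_{\nu\bar\nu}^2}{\pi\lambda}\int\frac{d\omega'}{\omega'^2+A_{\nu\nu}^2}=\frac{2}{15\lambda d\,(1+b_\nu^\top x)}.$$

**Step 5: $M\to\infty$.** The state neurons contribute $M\operatorname{diag}(1/(x_l(1-x_l)))$ to $G$. The signals contribute $O(1)$, the reservoir contributes $O(1/M)$, and all other masses are constant. Hence $MG^{-1}\to\operatorname{diag}(x_l(1-x_l))$.

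Combining the five steps with (18) and (13),
$$\lim_{M\to\infty}\lim_{\delta\to0}\lim_{\vartheta\to0}\lim_{\varepsilon\to0}\lim_{\sigma\to\infty}\frac{15\lambda dM}{2n\sigma^2\delta^2}\,\dot x=\Psi\quad\text{in }C^p(\mathcal X).$$
Choose $M,\delta,\vartheta,\varepsilon,\sigma$ in this order. We obtain one dataset and a constant $\tau$ for which part 3 holds with error less than $2\gamma/3$.

### B.4 Perturbing the Data

Fix this dataset, now in its scaled form. We allow all inputs and labels to vary slightly, which preserves the activation patterns $D_T$.

**The core residual.** In this paragraph, $Z,y,r,q_T$ and $D_T$ contain only the core rows. Define
$$u_T(r)=\lambda^{-1}Z^\top D_Tr,\qquad q_T(r)=D_TZu_T(r).$$
Because $D_T$ is affine in $\mathbb 1_T$, the quantities $\|u_T(r)\|^2$, $q_T(r)$ and $D_TZZ^\top D_T$ are quadratics for *every* $Z$ and $r$.

Consider the following equations in $(r,\beta)$:
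$$r+\sum_{T\in\mathcal R}\beta_Tq_T(r)=y,\qquad\|u_T(r)\|^2=1\quad(T\in\mathcal R).\tag{21}$$
At the original dataset they are solved by the intended residual and $\beta=\beta(\alpha(x))$. By (14), the Jacobian there is
$$\begin{pmatrix}I+\lambda^{-1}\sum_T\alpha_T(x)D_TZZ^\top D_T&Q\\[2pt]2\lambda^{-1}Q^\top&0\end{pmatrix},\qquad Q=(q_T)_{T\in\mathcal R}.$$
The upper left block is positive definite. The matrix $Q$ has independent columns, since its rows span the restrictions of all quadratics to $\mathcal R$. So the Jacobian is invertible, and (21) has a solution $(r,\beta)$ depending smoothly on the data.

The quadratic $\|u_T(r)\|^2$ equals one on $\mathcal R$. It therefore equals one for **all** $T$.

**The certificate.** Extend $r$ by zero on the constraint inputs, and consider $u\mapsto r^\top(Zu)_+$ on the unit sphere. On a fixed small neighbourhood of $u_T$ this function equals $\lambda u_T(r)^\top u$, which reaches $\lambda$ only at $u_T(r)$. Outside these neighbourhoods its absolute value is below $\lambda$, by (15) and compactness. So $r$ is a certificate, and it is tight exactly at the directions $u_T(r)$.

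**The polytope.** The map (17), formed with the perturbed neurons and inputs, is still invertible. Let $\alpha'(x)$ be the preimage of $\beta$, the constraint labels and $x$. It is affine in $x$ and smooth in the data. It is positive on $\mathcal X$, since it is close to $\alpha(x)$.

By (14) and (21), the network with masses $\alpha'(x)$ has residual exactly $r$. It is therefore optimal, by (3). Conversely, every optimal network has the same outputs. Since $Q$ still has independent columns, it also has the same $\beta$, and so its masses equal $\alpha'(x)$ for some $x$. This proves parts 1 and 2 for all nearby datasets.

**The drift.** With one unit per neuron, $\ker H$ has dimension $k$ for all these datasets and all $x\in\mathcal X$. By (7), (11) and (18), the drift is jointly smooth in $x$ and the data. Part 3 therefore holds on a neighbourhood of the original dataset. This proves Theorem 4.1. ∎

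### B.5 Cycles and Chaos

**Proof of Corollary 4.2.** We use the structural stability of hyperbolic sets: a compact hyperbolic invariant set of a flow persists, up to orbit equivalence, under every sufficiently $C^1$-small perturbation of the vector field (Katok and Hasselblatt, 1995, §18.2). A hyperbolic attracting periodic orbit also remains attracting.

For part 1, apply Theorem 4.1 with $k=2$, $p=1$ and a field that has such an orbit in the interior of $\mathcal X$. At any width $m\ge m_0$, splitting units represents a point of the perturbed orbit by an interior network. Theorem 3.1 applies to all initializations near that network, and their gradient flow limits lie in the basin of the orbit. On the orbit itself, $\theta(t)$ is periodic and nonconstant, so no function of the weights decreases strictly along it.

For part 2, apply Theorem 4.1 with $k=3$, $p=1$ and a field that has a suspended horseshoe in the interior of $\mathcal X$. ∎
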